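# Convexifying linked rank-one sets one pool at a time, with application to the generalized pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of pools, perfect mixing requires certain overlapping submatrices of the source-to-terminal flow matrix to have rank at most one. We ask how much is lost by convexifying these submatrices separately. If the pool-to-pool arcs form a forest and only the sources have capacities, nothing is lost, whereas a cycle destroys this property. With capacities on both sources and terminals, we intersect the row-wise and column-wise hulls at every pool. On a directed path of pools of any length, this linear program overestimates every nonnegative objective by a factor of at most 9. On forests with $n$ pools and pathwidth $w$, the worst-case factor is $\Theta(\min\{w,\log n/\log\log n\})$. The upper bounds come with polynomial-time rounding, and under the Small-Set Expansion Hypothesis a constant factor on all forests is NP-hard to achieve. In contrast, the source-based and terminal-based relaxations from the literature can lose a factor $n/4$ on a path.

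## 1 Introduction

### 1.1 Motivation

The generalized pooling problem sends material from sources $S$ through pools $I$ to terminals $T$, and all streams leaving a pool must have the same composition. Suppose that each source and terminal is attached to one pool, and that the arcs between pools form a forest when directions are ignored. If $X_{st}$ is the amount traveling from $s$ to $t$, the problem reads

$$
\max\{\langle c,X\rangle \mid X\in\mathcal P,\ \operatorname{rank}(X^i)\le 1\ \ \forall i\in I\}. \tag{1}
$$

Here the polytope $\mathcal P$ holds the capacity and quality constraints, and $X^i$ is the submatrix indexed by the sources upstream and the terminals downstream of pool $i$. The basic example is a tank or stockpile observed over time. It gives a directed path with one pool per period.

Convex hull results for pooling have concentrated on a single pool. Luedtke et al. [16] convexify a substructure with one pool and a quality constraint. Dey, Kocuk and Santana [11] introduced the rank-one viewpoint and showed that bounds on the row sums lead to a polyhedral hull. In particular [11, Proposition 2], for $u>0$,

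$$
\operatorname{conv}\Big\{W\ge0 \,\Big|\, \operatorname{rank}W\le1,\ \sum_t W_{st}\le u_s\ \forall s\Big\}
=\Big\{W\ge0\,\Big|\,\sum_t\max_s \frac{W_{st}}{u_s}\le1\Big\}. \tag{2}
$$

Jalilian and Kocuk [15] showed that bounds on both rows and columns give a hull with a second-order cone representation of exponential size.

To relax a whole network, [11] imposes row-wise and column-wise hulls on each of many matrices taken from multi-commodity formulations [1, 3]. These matrices are linked by the flow between pools, and the convex hull of an intersection can be far smaller than the intersection of the convex hulls. This leads to our question: *how does the error of pool-by-pool convexification accumulate across a network?*

### 1.2 Contributions

We answer this question for the substructure formed by all mixing constraints and the bounds at sources and terminals. As in (2), quality constraints are not part of the substructure.

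Section 2.1 treats bounds on one side. On a forest, the inequalities (2) for the matrices $X^i$ describe the convex hull. We also extend the compact formulation of [11, Theorem 1] from one pool to any forest.

Sections 2.2 and 2.3 contain the main result, which concerns bounds on both sides. The error does not accumulate along a directed path, where the gap is at most 9. It does accumulate under repeated branching, and we determine its order in terms of the number of pools and the pathwidth.

Section 3 relates these results to the relaxations of [11]. The choice of matrices turns out to be essential: the usual source-based and terminal-based matrices give a gap linear in the length of the path.

## 2 General results

**Notation.** Let $n=|I|$. The *pool graph* consists of the pools and the arcs between them. Except in Proposition 1, it is an orientation of a forest. A *route* is a pair $e=(s,t)$ joined by a directed path, and $V_e$ is the set of pools on this path. We write $R$ for the set of routes and assume that every pool lies on one.

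The sources that reach $i$ form the set $S_i$, and the terminals reachable from $i$ form $T_i$. Thus $S_i\times T_i$ is the set of routes through $i$. For a terminal $t$ we put $T_t=\{t\}$. The sources attached directly to $i$ form $S(i)$. For $B\subseteq R$, we write $S_B$, $T_B$ and $V_B$ for the sources, terminals and pools used by the routes in $B$. For a vector $y$, let $y(D)=\sum_{i\in D}y_i$.

A graph has *pathwidth* at most $w$ if there is a sequence of vertex sets, called bags, of size at most $w+1$, such that every edge lies in a bag and every vertex lies in a nonempty consecutive run of bags.

We study subsets of

$$
\mathcal N:=\{X\in\mathbb R^R_+\mid \operatorname{rank}(X^i)\le1\ \ \forall i\in I\},\qquad X^i:=[X_{st}]_{S_i\times T_i}.
$$

A choice of *split fractions* $\phi$ gives each pool a probability distribution on its outgoing arcs.

**Lemma 1.** *We have $X\in\mathcal N$ if and only if there are supplies $b\ge0$ and split fractions $\phi$ such that*

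$$
X_{st}=b_s\prod_{(i,j)}\phi_{ij}\qquad\forall (s,t)\in R, \tag{3}
$$

*where the product runs over the arcs of the route that leave a pool.*

*Proof.* Cutting the product (3) at pool $i$ factors $X^i$. Conversely, let $X\in\mathcal N$. The sets $T_j$, over the arcs $(i,j)$, partition $T_i$. Let $\phi_{ij}$ be the fraction of the total of $X^i$ that lies in the columns $T_j$, choosing any distribution if $X^i=0$. The rank condition gives $\sum_{t\in T_j}X_{st}=\phi_{ij}\sum_{t\in T_i}X_{st}$ for every $s\in S_i$. Applying this along a route gives (3) with $b_s=\sum_tX_{st}$. ∎

The next lemma is classical, being a consequence of the perfection of chordal graphs [7, 13]. We include a short proof. A *packing* is a family of pairwise vertex-disjoint subtrees.

**Lemma 2.** *Let $D_1,\dots,D_m$ be subtrees of a forest, with weights $\lambda_k\ge0$ such that $\sum_{k:\,i\in D_k}\lambda_k\le1$ for every vertex $i$. Then there is a random packing that contains each $D_k$ with probability $\lambda_k$.*

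*Proof.* Root the forest, and order the subtrees by nondecreasing depth of their highest vertex. Any earlier subtree that meets $D_k$ contains the highest vertex of $D_k$. We can therefore successively give each $D_k$ a subset of $[0,1]$ of measure $\lambda_k$, disjoint from the subsets given to the earlier subtrees that meet it. Pick a uniform point of $[0,1]$ and take the subtrees whose subsets contain it. ∎

### 2.1 Bounds on one side: exact convex hulls

**Theorem 1.** *For each pool $i$, let $P_i\subseteq\mathbb R_+^{S(i)}$ be a nonempty polytope, and let*

$$
\mathcal N^{\rm row}:=\Big\{X\in\mathcal N\,\Big|\,\Big(\sum_tX_{st}\Big)_{s\in S(i)}\in P_i\ \ \forall i\in I\Big\}.
$$

*(i) The convex hull of $\mathcal N^{\rm row}$ is the projection onto $X$ of the system*

$$
\sum_{t\in T_i}\pi_{it}=1\quad\forall i\in I,\qquad \pi\ge0, \tag{4}
$$

$$
\pi_{it}\le\pi_{jt}\quad\text{for all arcs }(i,j)\text{ between pools and all }t\in T_j, \tag{5}
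$$

$$
(X_{st})_{s\in S(i)}\in\pi_{it}P_i\quad\forall i\in I,\ t\in T_i. \tag{6}
$$

*(ii) If $P_i=\prod_{s\in S(i)}[0,u_s]$ with $u>0$, the convex hull is given by $X\ge0$ and*

$$
\sum_{t\in T_i}\max_{s\in S_i}\frac{X_{st}}{u_s}\le1\qquad\forall i\in I. \tag{7}
$$

*Proof.* (i) Given $X\in\mathcal N^{\rm row}$, take $\phi$ from Lemma 1 and let $\pi_{it}$ be the product of the split fractions from $i$ to $t$. Then (4)–(6) hold.

Conversely, let $(X,\pi)$ satisfy (4)–(6). For a terminal $t$ and $\theta\in(0,1)$, put

$$
D_{t,\theta}=\{i\mid t\in T_i,\ \pi_{it}>\theta\}.
$$

By (5), this set contains, with each pool $i$, all pools on the path from $i$ to $t$. So it is empty or a subtree. Give each subtree $D$ with label $t$ the weight equal to the measure of $\{\theta\mid D_{t,\theta}=D\}$. The subtrees with label $t$ that contain $i$ have total weight $\pi_{it}$. By Lemma 2 there is a random packing in which $i$ receives label $t$ with probability $\pi_{it}$. By (4), every pool almost surely receives a label.

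For $s\in S(i)$, set $\hat X_{st}=X_{st}/\pi_{it}$ if $i$ has label $t$, and $\hat X_{st}=0$ otherwise. The supplies of $\hat X$ at $i$ lie in $P_i$ by (6). A route $(s,t)$ with positive flow meets only pools with label $t$, so each $\hat X^i$ has at most one nonzero column. Hence $\hat X\in\mathcal N^{\rm row}$. Since $\pi_{it}=0$ forces $X_{st}=0$ for $s\in S(i)$, we have $\mathbb E\hat X=X$.

(ii) The inequalities are valid by (2). Given $X\ge0$ satisfying them, put $\pi_{it}=\max_{s\in S_i}X_{st}/u_s$. Then (5) and (6) hold, and (4) holds with "$\le1$" in place of "$=1$". Repeat the construction above. Pools without a label get zero supply, which is allowed because $0\in P_i$. ∎

We next show that the forest assumption is needed. In a network without directed cycles, formula (3) defines the flow on each source-to-terminal path, and we use these path flows as variables.

**Proposition 1.** *Let the pool graph be a simple digraph with no directed cycle, and suppose that its underlying graph has a cycle. Then unit-capacity sources and uncapacitated terminals can be attached so that some vector of path flows has both of the following properties.*

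- *It lies outside the convex hull of the feasible solutions.*
- *For every pool, it agrees on the paths through that pool with an average of two feasible solutions.*

*Proof.* First give every pool a spare terminal. Take an undirected cycle with $m$ arcs. For each of its arcs, attach a new source to the tail and a new terminal to the head, and mark the path that joins them through this arc. Some pool $z$ is the head of two arcs of the cycle. If $m$ is even, merge the two new terminals at $z$, and mark one more path that passes only through $z$ and has its own source and terminal.

We now have an odd number $m'$ of marked paths, in a cyclic order in which neighbors share a pool and have different terminals. By (3), their total flow is affine in the split fractions of each pool, so it is maximized with fractions in $\{0,1\}$. Two neighbors then cannot both carry flow, and the maximum is at most $(m'-1)/2$. The vector with $1/2$ on each marked path and $0$ elsewhere is therefore outside the hull.

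The marked paths through a given pool end in at most two terminals. For either terminal, it is feasible to send one unit on each of those paths that ends there, and nothing else. Averaging these two solutions gives the second property. ∎

### 2.2 Bounds on both sides: upper bounds on the gap

Now let all sources and terminals have capacities $u_s,u_t>0$, and define

$$
\mathcal N(u):=\Big\{X\in\mathcal N\,\Big|\,\sum_tX_{st}\le u_s\ \forall s,\ \ \sum_sX_{st}\le u_t\ \forall t\Big\}.
$$

The pool-by-pool relaxation $\mathcal L(u)$ consists of all $X\ge0$ with

$$
\sum_{t\in T_i}\max_{s\in S_i}\frac{X_{st}}{u_s}\le1,\qquad
\sum_{s\in S_i}\max_{t\in T_i}\frac{X_{st}}{u_t}\le1\qquad\forall i\in I. \tag{8}
$$

By Theorem 1 and its mirror image, $\mathcal L(u)$ is the intersection of the two one-sided hulls of the whole network. It has an extended formulation of size $O(|S||T|+n(|S|+|T|))$.

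For $c\in\mathbb R_+^R$, let $Z^*$ and $Z_{\mathcal L}$ be the maxima of $\langle c,X\rangle$ over $\mathcal N(u)$ and $\mathcal L(u)$, respectively. The *gap* is $Z_{\mathcal L}/Z^*$.

**Theorem 2.** *For all $u>0$ and $c\ge0$ we have $Z^*\le Z_{\mathcal L}\le9\mu Z^*$, where one may take*

1. *$\mu=1$ if the pool graph is a disjoint union of directed paths;*
2. *$\mu=2(w+1)$ if it has pathwidth $w$;*
3. *$\mu=4k+2\lfloor\log_kn\rfloor$ for any integer $k\ge2$.*

*The choice $k\approx\sqrt{\log n}$ gives $\mu=O(\log n/\log\log n)$. For rational data, a point of $\mathcal N(u)$ of value at least $Z_{\mathcal L}/(9\mu)$ can be found in polynomial time.*

The proof has three steps. We first use duality to put prices on the pools, with total at most $Z^*$. We then treat the prices as lengths and bound the value of any family of routes that runs along one path. Finally, we partition all routes into such families.

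**Prices.** A *block* is a nonempty set $B$ of routes with a common pool. Then $V_B$ is a subtree, and every pair in $S_B\times T_B$ is a route whose pools lie in $V_B$. Define

$$
X^B_{st}=\frac{u_su_t}{\max\{u(S_B),u(T_B)\}}\quad\text{for }(s,t)\in S_B\times T_B,
$$

with zeros elsewhere. This point lies in $\mathcal N(u)$. So does a sum of such points over blocks with disjoint sets $V_B$, because every pool, source and terminal then serves at most one block. By Lemma 2, the linear program

$$
\max\Big\{\sum_B\langle c,X^B\rangle\lambda_B\,\Big|\,\lambda\ge0,\ \sum_{B:\,i\in V_B}\lambda_B\le1\ \ \forall i\in I\Big\} \tag{9}
$$

has value at most $Z^*$. Its dual gives $y\in\mathbb R^I_+$ with $y(I)\le Z^*$ and $y(V_B)\ge\langle c,X^B\rangle$ for all blocks. Since $c\ge0$, it follows that

$$
\sum_{(s,t)\in B}c_{st}u_su_t\le\big(u(S_B)+u(T_B)\big)\,y(V_B)\qquad\text{for every block }B. \tag{10}
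$$

**Routes along one path.** A *spine* of $E\subseteq R$ is a path $Q=(q_1,\dots,q_m)$ of the undirected forest such that every route of $E$ meets $Q$ and visits its pools on $Q$ in increasing order.

**Lemma 3.** *Let $y\ge0$ satisfy (10), let $E$ have a spine, and let $X\in\mathcal L(u)$. Then*

$$
\sum_{e\in E}c_eX_e\le\gamma\,y(V_E),\qquad\text{where }\gamma:=\frac{6}{2\ln2-2/3}<9.
$$

*Proof.* Move the price of each pool of $V_E$ to the nearest pool of $Q$. Let $\hat y_k$ be the resulting price of $q_k$, and put $Y_k=\hat y_1+\dots+\hat y_k$ with $Y_0=0$.

A route $e=(s,t)\in E$ meets $Q$ in a subpath $q_a,\dots,q_b$. Here $q_a$ is the pool of $Q$ nearest to $s$, and $q_b$ is the one nearest to $t$. Associate with $e$ the open interval $(\alpha_s,\beta_t):=(Y_{a-1},Y_b)$, of length $d_e$. Its left end depends only on $s$ and its right end only on $t$.

A route of $E$ that contains a pool also contains the nearest pool of $Q$. Thus, for $B\subseteq E$, the price $y(V_B)$ is at most the length of the union of the intervals of $B$. In particular, (10) for $B=\{e\}$ shows that $d_e=0$ implies $c_e=0$. We discard such routes.

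Fix $\theta>0$ and let $E_\theta=\{(s,t)\in E\mid X_{st}>\theta u_su_t\}$. For $\xi\in\mathbb R$ and $r>0$, define

$$
B(\theta,\xi,r)=\{e=(s,t)\in E_\theta\mid \xi-r\le\alpha_s<\xi<\beta_t\le\xi+r,\ \ r\le\tfrac32d_e\}.
$$

If this set $B$ is nonempty, it is a block, since its routes all contain the pool $q_k$ with $Y_{k-1}<\xi\le Y_k$. Also $y(V_B)\le2r$. Hence (10) gives

$$
\sum_{(s,t)\in B}c_{st}u_su_t\le2r\big(u(S_B)+u(T_B)\big). \tag{11}
$$

We integrate (11) against $d\xi\,dr/r^2$.

On the left, a route of length $d$ belongs to $B$ only when $d/2\le r\le3d/2$, and then for a set of $\xi$ of measure $\min\{2r-d,d\}$. Its coefficient is therefore

$$
\int_{d/2}^{d}\frac{2r-d}{r^2}\,dr+\int_d^{3d/2}\frac d{r^2}\,dr=2\ln2-\frac23,
$$

independently of $d$.

On the right, let $d_v$ be the greatest length of a route in $E_\theta$ that uses the source or terminal $v$, or zero if there is none. A source $s$ belongs to $S_B$ only if $r\le3d_s/2$ and $\alpha_s<\xi\le\alpha_s+r$. So $u_s$ gets a coefficient of at most

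$$
\int_0^{3d_s/2}\frac{2r\cdot r}{r^2}\,dr=3d_s.
$$

The same holds for terminals.

Let $m_\theta(k)$ be the total capacity of the sources and terminals used by routes of $E_\theta$ through $q_k$. Each $v$ is counted in $m_\theta(k)$ for every $q_k$ on its longest route. We conclude that

$$
\Big(2\ln2-\frac23\Big)\sum_{(s,t)\in E_\theta}c_{st}u_su_t\le3\sum_{v\in S\cup T}u_vd_v\le3\sum_k\hat y_k\,m_\theta(k). \tag{12}
$$

Finally we integrate (12) over $\theta>0$. The sum on the left integrates to $\sum_{e\in E}c_eX_e$. With $i=q_k$, the inequalities (8) give

$$
\int_0^\infty m_\theta(k)\,d\theta\le\sum_{s\in S_i}u_s\max_{t\in T_i}\frac{X_{st}}{u_su_t}+\sum_{t\in T_i}u_t\max_{s\in S_i}\frac{X_{st}}{u_su_t}\le2.
$$

The lemma follows because $\sum_k\hat y_k=y(V_E)$. ∎

**Partitioning the routes.**

**Lemma 4.** *For each value of $\mu$ in Theorem 2, the set $R$ can be partitioned into families $E$, each with a spine, so that every pool lies in at most $\mu$ of the sets $V_E$.*

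*Proof.* In case 1, take one family for each component.

In case 2, take a path decomposition of a component, with nonempty bags. Let $Q$ be the path from a vertex of the first bag to a vertex of the last bag. It meets every bag, so deleting it lowers the pathwidth, or leaves nothing if the pathwidth is zero. The routes that meet $Q$ form two families, one for each direction of travel. Recurse on the remaining components. There are at most $w+1$ rounds, and a pool is used by at most two families per round.

In case 3, root each tree. Call an arc *upward* if it points toward the root, and *downward* otherwise. A route follows upward arcs to its *top* pool and then follows downward arcs. Consider the routes whose top is not the tail of an upward arc. All other routes have this property after every arc is reversed. It therefore suffices to partition these routes so that each pool is used by at most $2k+\lfloor\log_kn\rfloor$ families.

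The *level* of a pool $i$ is $\lfloor\log_kn_i\rfloor$, where $n_i$ counts its descendants, including itself. A *cluster* is a component of the graph on $I$ formed by the downward arcs whose ends have equal level. The leaves of a cluster of level $\ell$ have disjoint sets of at least $k^\ell$ descendants, while its root has fewer than $k^{\ell+1}$. So a cluster has fewer than $k$ leaves, and can be partitioned into fewer than $k$ directed paths, which we call *chains*.

Assign each route to the chain that contains its last pool in the cluster of its top. This chain is a spine for the routes assigned to it. Now fix a pool $z$ and consider a route through $z$ with top $\tau$.

- Suppose $z$ comes strictly before $\tau$. Then $\tau$ is found by following upward arcs from $z$ for as long as possible. So $z$ determines the cluster, which has fewer than $k$ chains.
- Suppose $z$ is in the cluster of $\tau$. Again there are fewer than $k$ possible chains.
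- Otherwise, $z$ comes after $\tau$ and has a smaller level. The last pool of the route in the cluster is then the lowest ancestor of $z$ with the same level as $\tau$. So $z$ and this level determine the chain, and there are at most $\lfloor\log_kn\rfloor$ possibilities. ∎

*Proof of Theorem 2.* We have $\mathcal N(u)\subseteq\mathcal L(u)$ by (2). For $X\in\mathcal L(u)$, Lemmas 3 and 4 give

$$
\langle c,X\rangle\le\gamma\sum_Ey(V_E)\le\gamma\mu\,y(I)\le9\mu Z^*.
$$

The algorithm is given in Appendix A.1. ∎

### 2.3 Bounds on both sides: matching lower bounds

**Theorem 3.** *For every integer $L\ge1$, there is an instance with $c\ge0$ and gap at least $L/6$ whose pool graph is an out-tree of depth $L$ with at most $2(2L^2)^L$ pools. Consequently, for $w\ge1$ and $n\ge16$, the worst-case gap over forests with at most $n$ pools and pathwidth at most $w$ is*

$$
\Theta\Big(\min\Big\{w,\ \frac{\log n}{\log\log n}\Big\}\Big).
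$$

The construction makes the pools at different depths compete for the composition of the leaves. Take the complete $p$-ary out-tree of depth $L$, and write $d(i)$ for the depth of $i$. Every non-leaf pool $i$ has its own sources, attached to $i$. It also *owns* one terminal at each leaf below it, of capacity $p^{d(i)-L}$.

Let $W^i$ be the submatrix of $X^i$ between the sources attached to $i$ and the terminals owned by $i$. Write $F(W)$ for the sum of the entries of a matrix $W$. The objective has the form

$$
\sum_ip^{-d(i)}\langle c^i,W^i\rangle. \tag{13}
$$

**Lemma 5.** *Let $a,b\ge0$. Suppose that $\langle c^i,W\rangle\le aF(W)+b$ for every $i$ and every nonnegative $W$ of rank at most one that respects the corresponding capacities. Then $Z^*\le a+bL$.*

*Proof.* Let $X\in\mathcal N(u)$. For a leaf $\ell$, let $\sigma_{\ell i}$ be the fraction of the flow through $\ell$ that comes from $S(i)$, taken as zero if there is no flow. Since $X^\ell$ has rank at most one, every terminal at $\ell$ receives this same fraction of its flow from $S(i)$. Hence

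$$
p^{-d(i)}F(W^i)\le p^{-L}\sum_{\ell\text{ below }i}\sigma_{\ell i}.
$$

Summing over $i$ and using $\sum_i\sigma_{\ell i}\le1$ gives $\sum_ip^{-d(i)}F(W^i)\le1$. Since $\sum_ip^{-d(i)}=L$, the claim follows. ∎

The matrices $c^i$ come from the pairwise independence of the points on a random line, a standard sampling device [6]. Let $p$ be prime and $K=\mathbb F_p^h$. Take a source of capacity $|K|^{-2}$ for each $s=(g,g')\in K^2$, and a terminal of capacity $|K|^{-1}$ for each $t\in K$. Define

$$
\bar c_{st}=\frac{|K|}{p}\,\#\{\lambda\in\mathbb F_p\mid g+\lambda g'=t\},\qquad
\bar W_{st}=\begin{cases}u_su_t&\text{if }\bar c_{st}>0,\\0&\text{otherwise.}\end{cases}
$$

**Lemma 6.** *(i) Every nonnegative $W$ of rank at most one that respects these capacities satisfies $\langle\bar c,W\rangle\le F(W)+p^{-1/2}$.*

*(ii) We have $\langle\bar c,\bar W\rangle=1$. Moreover, for nonempty $K'\subseteq K$ with $|K'|=\delta|K|$,*

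$$
\sum_{t\in K'}\max_s\frac{\bar W_{st}}{u_s}\le\delta,\qquad\sum_s\max_{t\in K'}\frac{\bar W_{st}}{u_t}\le\min\{1,p\delta\}.
$$

*Proof.* (i) Assume $F=F(W)>0$. Write $W_{st}=Fu_su_t\,\varphi(s)\psi(t)$, where $\varphi,\psi\ge0$ have mean one under the uniform distributions. The capacities give $\varphi,\psi\le1/F$, so $\mathbb E\varphi^2\le1/F$ and $\mathbb E\psi^2\le1/F$.

Put $\bar\psi(g,g')=\frac1p\sum_\lambda\psi(g+\lambda g')$. For uniform $(g,g')$, the $p$ points $g+\lambda g'$ are uniform and pairwise independent. So $\bar\psi$ has mean one and variance at most $1/(pF)$. By the Cauchy–Schwarz inequality,

$$
\langle\bar c,W\rangle=F\,\mathbb E[\varphi\bar\psi]=F+F\,\mathbb E[\varphi(\bar\psi-1)]\le F+p^{-1/2}.
$$

(ii) We have $\sum_tu_t\bar c_{st}=1$ for every $s$, which gives the identity. The first sum is at most $u(K')=\delta$. The second is the probability that one of $p$ uniformly distributed points lies in $K'$. ∎

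*Proof of Theorem 3.* Choose a prime $p$ with $L^2\le p\le2L^2$. At each non-leaf pool $i$, use the data of Lemma 6 with $h=L-d(i)$ and $c^i=\bar c$, identifying $K$ with the leaves below $i$. Lemmas 5 and 6(i) give $Z^*\le1+L/\sqrt p\le2$.

Define $\bar X$ by setting each $W^i$ equal to the corresponding $\bar W$, with zeros elsewhere. Its objective value is $L$. At a pool $z$, only $z$ and its ancestors contribute to the sums in (8). By Lemma 6(ii), the ancestor at distance $j\ge0$ contributes at most $p^{-j}$ to the first sum and at most $\min\{1,p^{1-j}\}$ to the second. Both totals are at most $3$. Thus $\bar X/3\in\mathcal L(u)$ and $Z_{\mathcal L}\ge L/3$.

The tree has at most $2p^L$ pools. Its pathwidth is at most $L$, with the root-to-leaf paths as bags. For the last assertion, take the largest $L\le w$ with $2(2L^2)^L\le n$, and combine with Theorem 2. ∎

Lemma 6 also explains two assumptions of Theorem 2. Take a single pool and $h=2$, so that $F(\bar W)\le1/p$.

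- For the objective $\bar c_{st}-1$, which has negative entries, we get $Z^*\le p^{-1/2}$ and $Z_{\mathcal L}\ge1-1/p$.
- If the pool has capacity $1/p$, the optimum for $\bar c$ is at most $1/p+p^{-1/2}$. Yet $\bar W$ has value one and lies in both capacitated hulls of [11, Proposition 3], with multipliers $u_t$ and $u_s$, respectively.

So signed objectives or binding pool capacities make the gap unbounded even before any pools are linked.

Finally, we show that an unbounded gap on forests is probably unavoidable for any efficient relaxation. For a regular graph on $N$ vertices with normalized adjacency matrix $A$, let $\rho(D)=\mathbf 1_D^\top A\mathbf 1_D/|D|$. We use the Small-Set Expansion Hypothesis of Raghavendra and Steurer [17] in the following form (compare [2]). For every $\eta>0$ there is $\delta\in(0,1)$ such that it is NP-hard to distinguish these cases:

- **Yes:** some nonempty $D$ with $|D|\le\delta N$ has $\rho(D)\ge1-\eta$.
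- **No:** every nonempty $D$ with $|D|\le\delta N$ has $\rho(D)\le\eta$.

**Theorem 4.** *Under this hypothesis, for every constant $C$ it is NP-hard to approximate $Z^*$ within a factor $C$, even for $c\ge0$ and out-trees whose depth depends only on $C$.*

The proof is in Appendix A.2.

## 3 Application of results to the pooling problem

### 3.1 Route-based rank formulation

Consider any instance of the generalized pooling problem, and choose a forest among its pool-to-pool arcs. Regard every other arc that enters a pool as a source, and every other arc that leaves a pool as a terminal, each with the capacity of that arc. A feasible flow determines split fractions, and hence by Lemma 1 a point of $\mathcal N(u)$. The arc flows at the pools are sums of its entries, so (8) gives valid inequalities in a lifted space.

If the pool graph is itself a forest, as for stockpiles observed over time, then the commodity flows of [11] on arcs incident with pools are also sums of entries of $X$. The original sources and terminals may be adjacent to many pools. Theorem 1(i) also allows fixed deliveries and positive lower bounds on them.

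### 3.2 Source-based and terminal-based relaxations

At each pool, the relaxation $\mathcal F_2^S$ of [11] convexifies the matrix whose rows are sources and whose columns are outgoing arcs. The relaxation $\mathcal F_2^T$ does the same for incoming arcs and terminals. These matrices are obtained from $X^i$ by adding up groups of columns or groups of rows. The next result shows that this aggregation destroys the guarantee of Theorem 2.

**Proposition 2.** *For $n=2m$, there is an instance on a directed path of $n$ pools, with $c\ge0$ and no quality constraints, in which $Z^*=Z_{\mathcal L}=1$ while $\mathcal F_2^S\cap\mathcal F_2^T$ has value at least $n/4$. This holds for any valid bounds on the intermediate flows. It remains true if each of the matrices above is restricted to the exact convex hull of its feasible values.*

*Proof.* For $k=1,\dots,m$, attach source $k$ to pool $k$ and terminal $k$ to pool $m+k$, all with capacity one. Maximize the trace of the $m\times m$ matrix $X$. All routes pass through pool $m$, so (8) bounds the trace by one. A single route attains this value.

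Let $\bar X$ be half the identity matrix, which has value $m/2=n/4$. The commodity flows that it induces satisfy all flow equations. We claim that its source-based matrix at each pool is the average of the corresponding matrices of two points of $\mathcal N(u)$.

- At pool $k\le m$, take the zero flow, and the flow in which sources $1,\dots,k$ each spread one unit evenly over all terminals.
- At pool $m+k$, take one unit from source $k$ to terminal $k$, and the flow in which sources $k+1,\dots,m$ each spread one unit evenly over terminals $k+1,\dots,m$.

By symmetry, the same holds for the terminal-based matrices. Thus $\bar X$ satisfies every valid convex constraint on any one of these matrices. This includes the flow bounds, since each bounded flow is a row, column or total sum of one of them. ∎

### 3.3 Comparison with previous work

Table 1 summarizes the strength of pool-by-pool convexification on the matrices $X^i$.

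**Table 1.** Known and new results.

| Pool graph | Source capacities only | Both capacities, $c\ge0$ |
|---|---|---|
| One pool | Exact [11] | Gap at most 2 (essentially [5, 8]) |
| Directed paths | Exact (new) | Gap at most 9 (new) |
| Forests | Exact (new) | Gap $\Theta(\min\{w,\log n/\log\log n\})$ (new) |

For one pool, integrating (10) over the level sets $E_\theta$ gives the factor 2. This is the level-set argument of Charikar [5] for densest subgraphs. In dual form it is the decomposition of a matrix into a row-bounded and a column-bounded part, which goes back to Varopoulos (see [8]). The new step in Lemma 3 is to use dual prices as lengths, so that a source or terminal serving routes of many lengths pays only for its longest one.

For a path with one terminal per pool and interval bounds on the supplies, (3) is a linear image of monomials that form a $\beta$-acyclic hypergraph. In that special case, the existence of a compact formulation also follows from Del Pia and Khajavirad [9]. Dey and Gupte [10] bound the gap for standard pooling by the number of terminals. Their result includes quality constraints but no pool-to-pool arcs, so it is not comparable with Theorem 2.

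The set $\mathcal L(u)$ is closest to the relaxation $\mathcal F_2^{ST}$ of [11], which convexifies a source-by-terminal matrix for each arc. If pool $i$ is split into an entry node and an exit node, the matrix of the connecting arc is $X^i$. So $\mathcal F_2^{ST}$ for the split network, with row bounds $u_s$ and column bounds $u_t$, implies (8) and inherits Theorem 2.

That relaxation was set aside in [11] because of its size and numerical behavior, and $\mathcal F_2^S\cap\mathcal F_2^T$ gave the best average LP bounds there. Our results show that the omitted relaxation has a much stronger worst-case guarantee on forests, and that the part responsible for the guarantee has only quadratic size.

## 4 Conclusion

We have determined how the error of pool-by-pool convexification accumulates over a forest. With capacities on one side there is no error. With capacities on both sides and a nonnegative objective, the gap is bounded on directed paths, and its worst case on forests has order $\min\{w,\log n/\log\log n\}$. These guarantees rely on convexifying the full source-by-terminal matrix of each pool.

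We have not determined the best constant for paths, or the gap obtained when the exact two-sided hull of [15] is imposed at every pool. All our results are worst-case statements, and the practical strength of (4)–(8) remains to be tested.

## Appendix A. Omitted proofs

### A.1 The algorithm in Theorem 2

We use the ellipsoid method in the manner of Carr and Vempala [4]. Compute an optimal $X\in\mathcal L(u)$ and assume $Z_{\mathcal L}>0$. The partition of Lemma 4 can be found in polynomial time, using [12] in case 2. Consider the system

$$
y\ge0,\qquad y(I)\le\frac{Z_{\mathcal L}}{9\mu},\qquad y(V_B)\ge\langle c,X^B\rangle\quad\text{for all blocks }B. \tag{14}
$$

Let $y$ satisfy the first two conditions. The proof of Lemma 3 uses only the singleton blocks and the blocks $B(\theta,\xi,r)$. The latter are constant on the faces of an arrangement of $O(|R|)$ planes in $\mathbb R^3$, so they can be listed in polynomial time for each family. If $y$ satisfied the constraints of all these blocks, we would obtain $Z_{\mathcal L}\le\gamma\mu\,y(I)<Z_{\mathcal L}$. Thus we can always find a violated constraint.

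The ellipsoid method [14] now produces polynomially many blocks whose constraints already make (14) infeasible. By duality, (9) restricted to these blocks has value greater than $Z_{\mathcal L}/(9\mu)$. By Lemma 2, an optimal vertex of this restricted program is a packing. The sum of its points $X^B$ is the required solution. ∎

### A.2 Proof of Theorem 4

Let the graph, $\eta$ and $\delta$ be as in the hypothesis. We may assume $\delta N\ge6$. Use the tree of Section 2.3 with $p=N$ and $L=\lceil1/\delta\rceil$, which has polynomial size for fixed $\delta$.

Each non-leaf pool $i$ gets $N$ sources of capacity $1/N$. Label both its sources and its children by the vertices of the graph. For a terminal $t$ owned by $i$ and located below the child with label $v$, set $c^i_{st}=NA_{sv}$. The objective is (13).

*Yes case.* Let $D$ be the given set. Call a non-leaf pool *active* if the path to it from the root uses no label in $D$. At each active pool $i$, take the block between its sources with labels in $D$ and the terminals it owns below the children with labels in $D$. These blocks use disjoint sets of pools, and each gives $\langle c^i,W^i\rangle=\rho(D)$. At least a fraction $(1-\delta)^d$ of the pools at depth $d$ are active. Hence

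$$
Z^*\ge(1-\eta)\sum_{d=0}^{L-1}(1-\delta)^d\ge\frac{1-\eta}{2\delta}.
$$

*No case.* We first claim that every vertex set $D$ satisfies

$$
\mathbf 1_D^\top A\mathbf 1_D\le\eta|D|\Big(1+\frac{3|D|}{\delta N}\Big). \tag{15}
$$

Split $D$ into the least number $r$ of parts of size at most $\lfloor\delta N/2\rfloor$. Then $r-1\le3|D|/(\delta N)$. If $r\le1$, the claim is immediate. Otherwise, summing the assumption over the unions of two parts bounds the left side by $\eta(r-1)|D|$.

Now let $W$ be as in Lemma 5, and put $k=NF(W)$, which we may assume positive. Add up the columns of $W$ that lie below the same child. The result is $x\tilde x^\top/(Nk)$, where $x,\tilde x\in[0,1]^N$ both have sum $k$. Thus $\langle c^i,W\rangle=x^\top A\tilde x/k$.

Round all entries of $x$ and $\tilde x$ independently to zero or one, preserving their means, and let $D$ be the union of the two resulting sets. Then

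$$
x^\top A\tilde x\le\mathbb E[\mathbf 1_D^\top A\mathbf 1_D],\qquad\mathbb E|D|\le2k,\qquad\mathbb E|D|^2\le4k^2+2k.
$$

By (15),

$$
\langle c^i,W\rangle\le\eta\Big(2+\frac{12k+6}{\delta N}\Big)\le\frac{12\eta}{\delta}F(W)+3\eta.
$$

Lemma 5 gives $Z^*\le12\eta/\delta+3\eta L\le18\eta/\delta$. The two cases differ by a factor of at least $(1-\eta)/(36\eta)$, which tends to infinity as $\eta\to0$. ∎
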